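# Federated Bilevel Performative Stability Is Only as Hard as the Number of Stable Points

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated bilevel learning, a deployed model can change the training and validation data of every client. Existing methods reach a performatively stable model when these effects are weak enough to make retraining contract. Stronger effects can force exponentially many deployments. We show that a bound on the *number* of stable points can replace contraction. Take any class of client responses that is closed under mixtures, and suppose that no member has more than $N$ well-separated, nearly stable points. Then a single nearly stable model in dimension $d$ can be found with $O(Nd^2\log(1/\alpha))$ deployments, where $\alpha$ is the tolerance. The losses may be nonconvex and the sensitivities arbitrarily large. At high accuracy, a lower bound for randomized algorithms matches this up to a factor $\log d$. When the stable point is unique and well conditioned, a second algorithm has mean squared error $O(d\log r/r)$ after $r$ single-sample rounds. For well-posed bilevel problems, both guarantees hold throughout the interior of the region of sensitivities that ensure uniqueness. The results bound deployments, communication and samples, and leave server computation unrestricted.

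## 1. Introduction

Federated bilevel optimization tunes an upper-level (UL) variable against the solution of a lower-level (LL) problem whose data are spread over many clients (Yang et al., 2023). If clients react to the deployed model, the data at both levels move during training. The usual goal is then a performatively stable model, which solves the training problem on the data that it induces (Perdomo et al., 2020).

Lu (2023) studied this goal for bilevel problems, and Jin et al. (2024) for federated ones. Qian et al. (2026) combined the two settings and introduced the federated bilevel performatively stable (FBPS) point. They obtain uniqueness from strong convexity and small sensitivities. Their stochastic method, FBi-SGD, needs a further smallness condition. They note that these conditions are only sufficient, and name stronger feedback and nonconvex losses as the cases their theory misses.

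Some condition is unavoidable. Just above the contraction threshold, finding a stable model can take $2^{\Omega(d)}$ deployments (Anagnostides et al., 2026). Farina and Perdomo (2026a,b) avoid this barrier by returning a random mixture of models, and recover a single model only up to the threshold. This leaves open whether a stable model can be learned whenever it is guaranteed to be unique, and what happens if there are several.

Our answer starts from a device of federated bilevel optimization. The auxiliary variable that lets clients average their hypergradients also makes the stability equations affine in the client distributions. Consequently, if two possible populations share some stable points, every mixture of them has those stable points too. We use this fact to turn a bound on the number of stable points into an algorithm. Table 1 places the results among earlier ones.

**Table 1.** Guarantees for finding stable or fixed points. Condition numbers are suppressed. MSE is the mean squared error after $r$ rounds.

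| Method | Requirement | Guarantee |
|---|---|---|
| Retraining (Perdomo et al., 2020) | strong convexity, small sensitivity | linear rate |
| FBi-RRM, FBi-SGD (Qian et al., 2026) | strong convexity, small sensitivities | linear rate; MSE $O(1/r)$ |
| Cutting planes (Farina and Perdomo, 2026b) | convex loss; returns a mixture above the threshold | $\tilde O(d\log(1/\alpha))$ deployments |
| Centerpoints (Haslebacher et al., 2025) | $\ell_p$ contraction | $O(d^2\log(1/\alpha))$ queries |
| **FBi-Count (this paper)** | multiplicity at most $N$ | $O(Nd^2\log(1/\alpha))$ deployments |
| **FBi-Bet (this paper)** | multiplicity one | MSE $O(d\log r/r)$ |

### 1.1 Main Contributions

- **A counting principle.** For every mixture-closed class of responses, the number of deployments needed is at most the largest number of separated near-stable points, times $O(d^2\log(1/\alpha))$ (Theorem 1). No contraction, monotonicity or convexity of the losses is used.
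- **A nearly matching lower bound.** The product of $N$, $d^2$ and $\log(1/\alpha)$ is necessary up to a factor $\log d$, even for one client with quadratic losses (Theorem 2).
- **Learning under uniqueness.** A unique, well-conditioned stable point can be estimated at the rate of a static mean, up to a logarithm (Theorem 3). Exact uniqueness at slightly larger sensitivities supplies the conditioning (Proposition 1).

## 2. Federated Bilevel Performative Prediction

A server coordinates $M$ clients with weights $p_i\ge0$ that sum to one. Client $i$ has known UL and LL losses $f_i(x,y;\xi)$ and $g_i(x,y;\zeta)$. When $(x,y)$ is deployed, it draws $\xi\sim\mathcal C_i(y)$ and $\zeta\sim\mathcal D_i(x)$, independently across clients and draws. We call the unknown tuple $E=(\mathcal C_i,\mathcal D_i)_{i\le M}$ the *environment*. All norms are Euclidean.

### 2.1 Problem Formulation

For fixed distributions, training solves

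$$\min_x\sum_ip_i\,\mathbb Ef_i(x,y^*(x);\xi)\quad\text{s.t.}\quad y^*(x)\in\arg\min_y\sum_ip_i\,\mathbb Eg_i(x,y;\zeta).\tag{1}$$

As in Yang et al. (2023) and Qian et al. (2026), a variable $v$ stands for the inverse-Hessian-vector product. The triple $w=(x,y,v)$ ranges over a compact convex set $\mathcal W=\mathcal X\times\mathcal Y\times\mathcal V\subset\mathbb R^d$. Define

$$h_i(w;\xi,\zeta)=\big(\nabla_xf_i-\nabla^2_{xy}g_i\,v,\ \ \nabla_yg_i,\ \ \nabla^2_{yy}g_i\,v-\nabla_yf_i\big),$$

$$G_E(w)=\sum_ip_i\,\mathbb E_{\xi\sim\mathcal C_i(y),\,\zeta\sim\mathcal D_i(x)}\,h_i(w;\xi,\zeta).$$

Environments are mixed by mixing their distributions at each deployment. Each term of $h_i$ involves only one of $\xi$ and $\zeta$, so $G_E$ is affine in $E$.

#### 2.1.1 Federated Bilevel Performatively Stable Point

The *residual* of a field $G$ at a point $w$ of its domain is $\operatorname{dist}(0,G(w)+\mathsf N(w))$, where $\mathsf N(w)$ is the normal cone. Write $\operatorname{res}_E$ for the residual of $G_E$. A point is **$\alpha$-stable** if $\operatorname{res}_E(w)\le\alpha$, and an **FBPS point** if it is $0$-stable.

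This is the first-order condition for (1) with both distributions frozen at the deployed model. The displayed definition in Qian et al. lets the UL distribution vary inside the minimization, whereas their hypergradient and FBi-SGD hold it fixed. We follow the latter convention, which is that of Perdomo et al.

#### 2.1.2 Multiplicity

For a class $\mathfrak E$ of environments, $\operatorname{mult}(\alpha,\delta)$ is the largest number of points, at pairwise distances greater than $\delta$, that are all $\alpha$-stable in one environment of $\mathfrak E$. Different environments may have entirely different stable points.

### 2.2 Theoretical Assumptions

**Assumption 1.** The true environment belongs to a known class $\mathfrak E$ that is closed under finite mixtures.

**Assumption 2.** The set $\mathcal W$ has diameter at most $R$, each $G_E$ with $E\in\mathfrak E$ is $L$-Lipschitz, and $\|h_i\|\le LR$.

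**Remark 1.** The standard example is the class $\mathfrak E(\boldsymbol\varepsilon)$ of all environments with

$$W_1(\mathcal C_i(y),\mathcal C_i(y'))\le\varepsilon_{i,c}\|y-y'\|,\qquad W_1(\mathcal D_i(x),\mathcal D_i(x'))\le\varepsilon_{i,d}\|x-x'\|.$$

It satisfies Assumption 1 because the Wasserstein distance $W_1$ is jointly convex. If the $h_i$ are bounded and Lipschitz, it satisfies Assumption 2 for any finite sensitivities. One may add any convex side information, such as the direction in which a client reacts. Theorems 1 and 3 use the bilevel structure only through the affine dependence on $E$, so they also cover single-level and multiplayer problems.

### 2.3 Removing the Constraints

Let $\Pi$ be the projection onto $\mathcal W$ and let $\mathcal B=\{u:\operatorname{dist}(u,\mathcal W)\le R\}$. We work with the normal map of Robinson (1992),

$$F_E(u)=G_E(\Pi u)+L(u-\Pi u),\qquad u\in\mathcal B.$$

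To *query* $u$, the server deploys $\Pi u$, and each client returns a minibatch average of $h_i$. The server forms their weighted mean $\widehat G$ and sets $\widehat F=\widehat G+L(u-\Pi u)$. A query costs one deployment and one communication round.

**Lemma 1.** *Under Assumption 2, the following hold.*

1. *$F_E$ is affine in $E$, is $2L$-Lipschitz in $u$, and has a zero in $\mathcal B$.*
2. *$\operatorname{res}_E(\Pi u)\le\|F_E(u)\|$.*
3. *$\|u-u'\|\le2\|\Pi u-\Pi u'\|+(\|F_E(u)\|+\|F_E(u')\|)/L$.*
4. *$\widehat F$ is unbiased, $\|\widehat F\|\le2LR$, and $u-\widehat F/L\in\mathcal B$.*

## 3. Multiplicity and Deployment Complexity

In this section we find a stable point by tracking *sets* of points that could be stable simultaneously. Tracking single candidates is not enough, because one point being stable need not rule out another.

### 3.1 Federated Bilevel Counting (FBi-Count)

Fix $\alpha,\delta>0$ and set $\delta'=2\delta+2\alpha/L$ and $\gamma=6\alpha+4L\delta$. Let $\mathcal U\subset\mathcal B$ be a net of radius $\alpha/(16L)$. By the volume bound we may take $|\mathcal U|\le(1+96LR/\alpha)^d$.

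A *pattern* of a subclass $\mathfrak V\subseteq\mathfrak E$ is a possibly empty set $S\subseteq\mathcal U$ with two properties:

- its points are at pairwise distances greater than $\delta'$;
- some $E\in\mathfrak V$, called a witness, has $\|F_E(u)\|\le\alpha$ for all $u\in S$.

Let $\mathcal Z(\mathfrak V)$ be the set of patterns, and let

$$\mathfrak V[u,a]=\{E\in\mathfrak V:\|F_E(u)-a\|\le\alpha/8\}.$$

A *large answer* at $u$ is a vector $a$ with $\|a\|>\gamma$ and $u-a/L\in\mathcal B$.

**Initialization.** Set $\mathfrak V=\mathfrak E$.

**Deployment.** Query the point $u\in\mathcal U$ that minimizes the maximum of $|\mathcal Z(\mathfrak V[u,a])|$ over large answers $a$. An empty maximum counts as zero.

**Server-side update.** If $\|\widehat F\|\le\gamma$, return $\Pi u$. Otherwise replace $\mathfrak V$ by $\mathfrak V[u,\widehat F]$ and repeat, aborting if $\mathfrak V$ is empty.

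### 3.2 Convergence of FBi-Count

**Theorem 1.** *Suppose that Assumptions 1–2 hold and $\operatorname{mult}(\alpha,\delta)\le N$. With probability at least $1-\nu$, FBi-Count returns a $(7\alpha+4L\delta)$-stable point after at most*

$$Q=1+2Nd(d+1)\ln\!\Big(2+\frac{96LR}{\alpha}\Big)$$

*deployments. It suffices for each client to use minibatches of size $O\big(1+\|p\|^2L^2R^2\alpha^{-2}\log(2Q/\nu)\big)$.*

With equal weights $\|p\|^2=1/M$, so the work per client falls linearly with the number of clients.

**Remark 2.** The theorem applies at every sensitivity level. If each environment's near-stable set can be covered by $O(\delta^{-k})$ sets of diameter $\delta$, the cost is exponential in $k$ and only quadratic in $d$. Conversely, a class can require exponentially many deployments only if some mixture of its members has exponentially many separated near-stable points.

**Remark 3.** Mixtures must be counted. Each hard map of Hirsch et al. (1989) has all its approximate fixed points near the end of one hidden path, yet finding them takes exponentially many queries. The class need not be known exactly, however. For a union of $m$ classes that each satisfy the hypotheses, the bound grows by only $2(d+1)\ln m$ (Appendix C).

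### 3.3 Optimality of FBi-Count

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $b\ge C$, $\ell\ge1$ and $1\le N\le b^\ell$ be integers, and put $P=b^{C\ell}$. There is a problem with one client, quadratic losses and $d=9b+3$ that satisfies Assumptions 1–2 with $L,R\le P$, and for which:*

1. *$\operatorname{mult}(\alpha,P\alpha)\le N$ for all $\alpha\le1/P$;*
2. *every randomized algorithm that returns a $(1/P)$-stable point with probability at least $1/2$ in each environment needs at least $Nb^2\ell/C$ deployments in the worst case, even if it observes the induced distributions exactly.*

On this problem, Theorem 1 with $\alpha=1/(11P^3)$ and $\delta=P\alpha$ reaches the same accuracy with $O(Nb^2\ell\log b)$ deployments. The two bounds differ by $O(\log d)$.

## 4. Learning a Unique FBPS Point

FBi-Count economizes on deployments but uses large minibatches. In this section we give a method for the unique case that needs one sample per client and level in each round.

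### 4.1 Preliminaries on Uniqueness

Call $\mathfrak E$ **$K$-unique** if $\operatorname{mult}(\alpha,K\alpha)=1$ for every $\alpha>0$. Each environment then has a single FBPS point $w_s$, and every $\alpha$-stable point is within $K\alpha$ of it. For sensitivity classes, this follows from exact uniqueness once training on fixed data is well posed.

**Assumption 3.** Each $h_i$ is $L_z$-Lipschitz in $\xi$ and in $\zeta$. Every constant environment $\mathsf P$ has an FBPS point $A(\mathsf P)$ with $\|w-A(\mathsf P)\|\le\kappa\operatorname{res}_{\mathsf P}(w)$ for all $w$.

The error bound does not involve performativity. It holds for smooth problems whose LL objective and reduced UL objective are uniformly strongly convex, provided $\mathcal Y$ and $\mathcal V$ contain the exact responses. A residual $\alpha$ then puts $y$ and $v$ within $O(\alpha)$ of their exact values, so $x$ has hypergradient residual $O(\alpha)$.

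**Proposition 1.** *Let Assumption 3 hold. Suppose that, for some $\tau>0$, every environment in $\mathfrak E(\boldsymbol\varepsilon+\tau\mathbf 1)$ has at most one FBPS point. Then $\mathfrak E(\boldsymbol\varepsilon)$ is $K$-unique with*

$$K=4\kappa\big(1+\kappa L_z\varepsilon(1+\varepsilon/\tau)\big)^2,\qquad\varepsilon=\max_i\max\{\varepsilon_{i,c},\varepsilon_{i,d}\}.$$

**Remark 4.** A class can be $K$-unique although retraining is unstable. Take $\mathcal X=\mathcal Y=[-1,1]^3$, $\mathcal V=\{0\}$, $g=\frac12\|y-x\|^2$ and $f=\frac12\|x-\xi\|^2$ with $\xi\in\mathcal X$. Let $\mathbb E\xi_j$ be any nonincreasing function of $y_{j-1}$ with a given Lipschitz bound, indices taken modulo 3.

The difference $\Delta$ of two $\alpha$-stable points solves $\Delta_j+s_j\Delta_{j-1}=O(\alpha)$ with bounded $s_j\ge0$. The determinant is $1+s_1s_2s_3\ge1$, so the class is $K$-unique for some finite $K$. If all slopes equal $-3$, the retraining Jacobian has eigenvalues with real part $3/2$. The stable point is then unstable under retraining with any amount of damping.

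### 4.2 Federated Bilevel Betting (FBi-Bet)

Each candidate location bets on the direction of the next observation. Let $\sigma^2$ bound the variance of $\langle e,\widehat G\rangle$ over unit vectors $e$, for minibatches of size one. If $\sigma_i^2$ is the corresponding bound for client $i$, one may take $\sigma^2=\sum_ip_i^2\sigma_i^2$. For a horizon $r$, set

$$\alpha=\frac{2LR}r,\qquad H=d\ln(1+6r),\qquad\eta=\min\Big\{\frac1{8LR},\sqrt{\frac H{\sigma^2r}}\Big\}.$$

**Initialization.** Take a net of $\mathcal B$ of radius $R/r$ and size at most $e^H$. The candidates are the net points $c$ for which $\mathfrak E_c=\{E\in\mathfrak E:\|F_E(c)\|\le\alpha\}$ is nonempty. Each has weight $\pi_1(c)=1$. Let $\phi_c(u)$ be the point of least norm in the closure of the convex set $\{F_E(u):E\in\mathfrak E_c\}$, and put

$$\psi_c(u)=\frac{\phi_c(u)}{\max\{\alpha,\|\phi_c(u)\|\}}.$$

**Deployment.** In round $t$, query the lexicographically first $u_t\in\mathcal B$ such that

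$$\Big\langle\sum_c\pi_t(c)\psi_c(u_t),\ u_t-u\Big\rangle\le0\quad\text{for all }u\in\mathcal B.\tag{2}$$

**Server-side update.** Set $\pi_{t+1}(c)=\pi_t(c)\big(1+\eta\langle\psi_c(u_t),\widehat F_t\rangle\big)$. After $r$ rounds, return $\bar w_r=\frac1r\sum_t\Pi u_t$.

### 4.3 Convergence of FBi-Bet

**Theorem 3.** *If Assumptions 1–2 hold and $\mathfrak E$ is $K$-unique, then FBi-Bet is well defined and*

$$\mathbb E\|\bar w_r-w_s\|^2\le CK^2\Big(\frac{\sigma^2H}{r}+\frac{L^2R^2H^2}{r^2}\Big)$$

*for an absolute constant $C$.*

Static mean estimation, with field $(w-\mathbb E\xi)/K$, has minimax error of order $K^2\sigma^2d/r$. The leading term is therefore optimal up to $\log r$.

**Corollary 1.** *Let $\mathfrak E(\boldsymbol\varepsilon)$ satisfy Assumption 2 and the hypotheses of Proposition 1. Its FBPS point can be learned with mean squared error $O(\log r/r)$. With high probability, it can also be located within any distance $\Delta\le R$ using $O\big(d^2\log((2+KL)R/\Delta)\big)$ deployments.*

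The first claim is Theorem 3. The second is Theorem 1 with $\alpha=\Delta/(K(7+4KL))$ and $\delta=K\alpha$. Thus any sufficient condition for uniqueness, when met with a margin, also suffices for learning from samples.

## 5. Conclusion

We bounded the deployment complexity of performative stability by the multiplicity of stable points over a mixture-closed class, and showed that the bound is tight up to a factor $\log d$. Under uniqueness, the statistical rate is that of static estimation up to a logarithm. Neither guarantee requires that retraining or gradient descent converge.

## References

- Alon, N., Hanneke, S., Holzman, R., and Moran, S. A theory of PAC learnability of partial concept classes. FOCS, 2021.
- Anagnostides, I., Chauhan, R., Panageas, I., Sandholm, T., and Yan, J. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.
- Chen, X., Li, Y., and Yannakakis, M. Computing a fixed point of contraction maps in polynomial queries. *J. ACM*, 2025.
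- Daskalakis, C., Farina, G., and Zhang, B. H. Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$. arXiv:2607.23863, 2026.
- Diakonikolas, J. Pushing the complexity boundaries of fixed-point equations. arXiv:2506.17698, 2025.
- Diakonikolas, J., Guzmán, C., and Martínez-Rubio, D. Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps. arXiv:2612.31196, 2026.
- Farina, G. and Perdomo, J. C. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026a.
- Farina, G. and Perdomo, J. C. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065, 2026b.
- Foster, D. P. and Hart, S. Forecast hedging and calibration. *J. Political Economy*, 2021.
- Ghosh, A., Goldberg, P. W., and Hollender, A. The complexity of computing a unique Nash equilibrium. arXiv:2612.13114, 2026.
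- Haslebacher, S., Lill, J., Schnider, P., and Weber, S. Query-efficient fixpoints of $\ell_p$-contractions. arXiv:2503.16089, 2025.
- Hirsch, M. D., Papadimitriou, C. H., and Vavasis, S. A. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.
- Jin, K., et al. Performative federated learning: A solution to model-dependent and heterogeneous distribution shifts. AAAI, 2024.
- Lu, S. Bilevel optimization with coupled decision-dependent distributions. ICML, 2023.
- Mahrous, A. and Di Pietro, R. The reflexivity threshold: A phase transition for multi-agent performative prediction. arXiv:2610.29577, 2026.
- Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Perdomo, J. C., Zrnic, T., Mendler-Dünner, C., and Hardt, M. Performative prediction. ICML, 2020.
- Qian, L., Liu, C., Cao, X., Zhao, J., and Lam, K.-Y. Federated bilevel performative prediction. arXiv:2606.19734, 2026.
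- Robinson, S. M. Normal maps induced by linear transformations. *Math. Oper. Res.*, 1992.
- Vovk, V., Takemura, A., and Shafer, G. Defensive forecasting. AISTATS, 2005.
- Yang, Y., Xiao, P., and Ji, K. SimFBO: Towards simple, flexible and communication-efficient federated bilevel learning. NeurIPS, 2023.

## A. Related Works

### A.1 Performative Prediction

The closest work on deployment complexity is Farina and Perdomo (2026b). Their algorithm runs in polynomial time and allows arbitrary distribution maps, but requires convex losses and returns a mixture above the contraction threshold. For a single model, Mahrous and Di Pietro (2026) extend contraction to several agents through a spectral-radius condition. Diakonikolas (2025) treats maps with controlled expansion. Our upper bounds place no such restriction on the retraining map.

### A.2 Query Complexity of Fixed Points

Chen et al. (2025) found $\ell_\infty$-contraction fixed points with $O(d\log(1/\alpha))$ queries, and Haslebacher et al. (2025) obtained a bound quadratic in $d$ for all $\ell_p$ norms. The use of Brouwer's theorem to select a query that discards many candidates comes from these papers. Their cuts rely on the geometry of the norm. Diakonikolas et al. (2026) prove a lower bound $\Omega(d\log(1/\alpha)/\log d)$ in that setting.

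Our lower bound draws on the hidden paths of Hirsch et al. (1989) and on maximum functions that reveal one coordinate per query (Nemirovski and Yudin, 1983). The additional difficulty is to keep the number of stable points small in *every mixture* of hard instances.

### A.3 Learning and Forecasting

The doubling step in Lemma 2 is modeled on the counting of shattered sets in Alon et al. (2021). Here, mixing environments supplies the additional point. Rule (2) is a form of defensive forecasting (Vovk et al., 2005; Foster and Hart, 2021). Daskalakis et al. (2026) likewise choose queries by solving variational inequalities for test fields, which they derive from potentials. Our test fields come from uniqueness itself.

## B. Preliminaries (Proof of Lemma 1)

Both $\Pi$ and $\mathrm{Id}-\Pi$ are nonexpansive, so $F_E$ is $2L$-Lipschitz. It is affine in $E$ because $G_E$ is. Part 2 follows from $u-\Pi u\in\mathsf N(\Pi u)$. The identity

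$$u-F_E(u)/L=\Pi u-G_E(\Pi u)/L$$

gives part 3. Its right side lies in $\mathcal B$ because $\|G_E\|\le LR$, so Brouwer's theorem gives a zero of $F_E$. The same identity holds for $\widehat F$ and $\widehat G$. Together with $\|\widehat G\|\le LR$ and $\|u-\Pi u\|\le R$, it gives part 4. ∎

## C. Convergence of FBi-Count (Proof of Theorem 1)

**Proof roadmap.** Suppose every query has a large answer that preserves almost all patterns. Brouwer's theorem gives $d+1$ nearby queries whose answers nearly cancel. More than half of the patterns survive each of these answers. Mixing the witnesses adds a new stable point to every such pattern, which produces more patterns than exist.

**Lemma 2.** *If $\mathfrak V$ is nonempty and closed under mixtures, there is $u\in\mathcal U$ such that every large answer $a$ at $u$ satisfies*

$$|\mathcal Z(\mathfrak V[u,a])|\le\Big(1-\frac1{2(d+1)}\Big)|\mathcal Z(\mathfrak V)|.$$

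*Proof.* Write $\mathcal Z=\mathcal Z(\mathfrak V)$ and $h=\alpha/(16L)$. Suppose each $u\in\mathcal U$ has a large answer $a(u)$ that violates the inequality.

For $z\in\mathcal B$, let $\varphi_u(z)$ be proportional to $(2h-\|z-u\|)_+$, normalized to sum to one. The map

$$z\mapsto\sum_u\varphi_u(z)\big(u-a(u)/L\big)$$

is a continuous self-map of $\mathcal B$, so it has a fixed point $z$. Carathéodory's theorem gives net points $u_0,\dots,u_d$ within $2h$ of $z$, with repetitions allowed, and convex weights $\lambda_j$ such that $z=\sum_j\lambda_j(u_j-a_j/L)$. Here $a_j=a(u_j)$. Hence

$$\Big\|\sum_j\lambda_ja_j\Big\|\le2Lh.\tag{3}$$

Each $\mathcal Z(\mathfrak V[u_j,a_j])$ is a subset of $\mathcal Z$ that omits fewer than $|\mathcal Z|/(2d+2)$ patterns. Their intersection $\mathcal Z^*$ therefore has more than $|\mathcal Z|/2$ elements.

Fix $S\in\mathcal Z^*$, choose witnesses $E_j\in\mathfrak V[u_j,a_j]$, and put $E=\sum_j\lambda_jE_j\in\mathfrak V$. Since $F$ is affine in the environment, $E$ also witnesses $S$. Moreover, $\|u_0-u_j\|\le4h$, so (3) gives

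$$\|F_E(u_0)\|\le\sum_j\lambda_j\|F_{E_j}(u_0)-a_j\|+2Lh\le8Lh+\frac\alpha8+2Lh\le\alpha.$$

No point of $S$ lies within $\delta'$ of $u_0$. Otherwise

$$\|a_0\|\le\|F_{E_0}(u_0)\|+\frac\alpha8\le\alpha+2L\delta'+\frac\alpha8\le\gamma,$$

although $a_0$ is large. Thus $u_0\notin S$, and $S\cup\{u_0\}$ is a pattern with witness $E$.

The patterns $S$ and $S\cup\{u_0\}$, for $S\in\mathcal Z^*$, are all distinct. This gives $|\mathcal Z|\ge2|\mathcal Z^*|>|\mathcal Z|$, a contradiction. ∎

*Proof of Theorem 1.* With minibatches of size $n$, we have $\mathbb E\|\widehat G-G_E\|\le LR\|p\|/\sqrt n$. Changing one sample of client $i$ changes $\widehat G$ by at most $2LRp_i/n$. By McDiarmid's inequality, conditionally on the past,

$$\|\widehat G-G_E\|\le\frac{LR\|p\|}{\sqrt n}\Big(1+\sqrt{2\ln(Q/\nu)}\Big)$$

with probability at least $1-\nu/Q$. For the stated batch size, all of the first $\lfloor Q\rfloor$ errors are at most $\alpha/8$ with probability at least $1-\nu$. We work on this event.

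The subclass $\mathfrak V$ stays closed under mixtures and contains the true environment. It therefore always has the empty pattern. By Lemma 1, the points of any pattern project to $\alpha$-stable points of its witness at pairwise distances greater than $\delta$. So patterns have at most $N$ points, and

$$|\mathcal Z(\mathfrak E)|\le(1+|\mathcal U|)^N\le(2+96LR/\alpha)^{dN}.$$

By Lemma 2, at most $2(d+1)\ln|\mathcal Z(\mathfrak E)|\le Q-1$ rounds receive a large answer. On termination, the residual is at most $\gamma+\alpha/8\le7\alpha+4L\delta$. ∎

For the union of $m$ classes in Remark 3, count pairs consisting of a class and one of its patterns. The proof of Lemma 2 mixes only witnesses of the same pair, so it is unchanged. The initial bound on the count is multiplied by $m$.

## D. Optimality of FBi-Count (Proof of Theorem 2)

**Proof roadmap.** We hide $\Theta(Nb\ell)$ digits that must be discovered in order, at a cost of $\Omega(b)$ queries each. The state stores at most two blocks of $b\ell$ digits, so old blocks must be erased. A time coordinate advances when the stored digits pass a test. During the writing or erasing of one block, the test score of any mixture and the passing threshold move in opposite directions. They cross at most once, which bounds the multiplicity.

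Notation in this appendix is local. *Polynomial* means bounded by $b^{O(\ell)}$ with an absolute implied constant. We use the following standard fact: for a $\mu$-strongly monotone field, points with residuals $r$ and $r'$ are within $(r+r')/\mu$ of each other.

### D.1 Construction

Let $D=b\ell$, $n=\lceil N/2\rceil$ and $J=nD$. A *secret* consists of digits $c_j\in[b]$ and vectors $a_j\in[1,2]^b$ for $j\in[J]$. Split $[J]$ into $n$ consecutive blocks of length $D$. The state is $s=(k,z)\in\mathcal K=[0,1]^{2b}\times\Delta_b$, where $\Delta_b\subset\mathbb R^b$ is the probability simplex.

**Windows.** A *window* is the set of indices currently stored. Starting from $\emptyset$, perform the following $2n-1\le N$ *runs*: write block 1, erase the empty block 0, write block 2, erase block 1, and so on until block $n$ is written. A writing run has $D$ steps, each appending one index. An erasing run has one step. Every step thus joins two windows $I\subseteq I'$.

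**Gates.** Odd blocks use the first $b$ coordinates of $k$, and even blocks use the rest. Each coordinate holds $\ell$ consecutive digits of a block. Let $\iota(j)$ be the coordinate of digit $j$, and put $\omega_j=(10b)^{-l}$ if $j$ is the $l$-th digit there. Let $\bar c_j$ be the sum of $c_i\omega_i$ over indices $i\le j$ in the same block and coordinate. Define

$$\kappa_I=\sum_{j\in I}c_j\omega_je_{\iota(j)},\qquad s_I=(\kappa_I,e_{c_{\max I}}),\qquad\Gamma_I(k)=\min_{j\in I}\chi\Big(\frac{k_{\iota(j)}-\bar c_j}{\omega_j}\Big),$$

where $\chi(x)=\min\{1,(2-4|x|)_+\}$, $s_\emptyset=(0,e_1)$ and $\Gamma_\emptyset=1$. For a step $I\subseteq I'$, define the box

$$\mathcal L=\kappa_I+\Big\{\sum_{j\in I'\setminus I}r_j\omega_je_{\iota(j)}:0\le r_j\le b\Big\}\subset[0,1]^{2b}.$$

It depends only on $c_I=(c_j)_{j\in I}$. With $\rho=(10b)^{-\ell}/8$, the gates have two properties.

- **(G1)** We have $\Gamma_{I'}\le\Gamma_I$. For each $k$ and each window $I$, at most one value of $c_I$ gives $\Gamma_I(k)>0$.
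- **(G2)** If $k$ is within $\rho$ of $\mathcal L$, then $\Gamma_I(k)=1$. If $k$ is within $\rho$ of $\kappa_{I'}$, then $\Gamma_{I'}(k)=1$.

For (G1), the inequality $|k_{\iota(j)}-\bar c_j|<\omega_j/2$ determines $c_j$ from the earlier digits of its block. For (G2), later digits contribute at most $\omega_j/9$ to the coordinate, and $1/9+1/8<1/4$.

**Transition fields.** Put $H_I(s)=s-s_I$. For an erasing step let $T=H_{I'}$. For a step that appends $j$, let $T$ be the gradient of

$$\phi_j(z)+\frac{\|z\|^2}{2b}+\frac12\|k-\kappa_I-\mathsf Mz\|^2,\qquad\mathsf Mz=\omega_j\Big(\sum_iiz_i\Big)e_{\iota(j)}.$$

Here $\eta=1/(4b^2)$ and

$$\phi_j(z)=\max\Big\{\sum_iq_ia_{ji}z_i-\frac\eta2\|q\|^2:\ q\in\Delta_b,\ q_{c_j}=0\Big\}.\tag{4}$$

The function $\phi_j$ is convex. Its gradient is $(a_{ji}q_i)_i$ at the maximizer $q$, and is $4/\eta$-Lipschitz. With $\mu=1/(6b^2)$, the following hold.

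- **(T1)** The fields $H_I,T,H_{I'}$ are $2\mu$-strongly monotone. Their norms and Lipschitz constants have a polynomial bound $B\ge1$.
- **(T2)** At every point, their $k$-components have the form $k-\tilde k$ with $\tilde k\in\mathcal L$.
- **(T3)** The point $s_{I'}$ has zero residual for $T$.

Property (T2) is immediate, and (T1) and (T3) need checking only for appending steps. Since $\|\mathsf M\|^2\le b$, any displacement $(\dot k,\dot z)$ satisfies

$$\|\dot k\|^2+\|\dot z\|^2\le3b^2\big(\|\dot k-\mathsf M\dot z\|^2+\|\dot z\|^2/b\big),$$

which proves (T1). At $s_{I'}$, the $k$-component of $T$ vanishes. The $z$-component equals $1/b$ in position $c_j$ and $a_{ji}/(b-1)>1/b$ in each other position. This proves (T3).

**The field.** Each step occupies three units of time $t$. During a step, the pair $(V,U)$ moves linearly in $t$ through the phases

$$(\Gamma_I,\Gamma_IH_I)\xrightarrow{\ \mathrm A\ }(\Gamma_I,\Gamma_IT)\xrightarrow{\ \mathrm B\ }(\Gamma_{I'},\Gamma_IT)\xrightarrow{\ \mathrm C\ }(\Gamma_{I'},\Gamma_{I'}H_{I'}).$$

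Appending steps go from left to right, and erasing steps go from right to left.

Let $\tau=\rho\mu/(8B)$. The threshold $\theta(t)$ is linear on each run. It rises from $1-\tau$ to $1-\tau/2$ on writing runs and falls back on erasing runs, except that on the last run it rises to $1+\tau$. Define

$$\Lambda(t,s)=\big(\theta(t)-V(t,s),\ U(t,s)\big)\quad\text{on }[0,t_{\max}]\times\mathcal K.$$

Its norm, its Lipschitz constant and the diameter of its domain are polynomial.

### D.2 Bound on the Multiplicity

**Lemma 3.** *Let $\bar\Lambda$ be any finite mixture of these fields, and let $\alpha\le\tau/4$.*

1. *Two points of residual at most $\alpha$ in the same run are within a polynomial multiple of $\alpha$ of each other.*
2. *For a single secret, every such point lies in a step with $\max I\ge J/4$ and has $\Gamma_I(k)=1$.*

*Proof.* Bars denote expectations over the secret. A value of $c_I$ is *dominant* if it has probability at least $1-2\tau$. A time in phase A or B is *live* if $c_I$ has a dominant value. A time in phase C is live if $c_{I'}$ has one. Orient each run toward larger windows. Dominance passes to subwindows, so the live times of a run form an interval.

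*Step 1: frozen fields.* Fix a live time $t$. Replace each gate occurring in $\bar U(t,\cdot)$ by a constant in $[0,1]$ times the indicator of the dominant value, keeping its expectation at least $1-2\tau$. Call any resulting field $W$ *frozen*. By (T1), it is $\mu$-strongly monotone.

Suppose $s=(k,z)$ has residual at most $\tau$ for $W$. By (T2), the $k$-component of $W(s)$ is $\lambda(k-\tilde k)$, with $\lambda\ge1/2$ and $\tilde k$ in the dominant box $\mathcal L$. Since $\tilde k$ is feasible, pairing the residual with $k-\tilde k$ gives $\|k-\tilde k\|\le2\tau\le\rho$.

In phase C, consider the dominant point $s_{I'}$. By (T3), it has zero residual for the part of $W$ contributed by secrets with the dominant $c_{I'}$. The remainder has norm at most $2\tau B$. Hence $\|s-s_{I'}\|\le3\tau B/\mu\le\rho$. By (G2), for the dominant digits,

$$\Gamma_I(k)=1,\quad\text{and in phase C also}\quad\Gamma_{I'}(k)=1.\tag{5}$$

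*Step 2: a monotone score.* Let $U^0(t,\cdot)$ be the frozen field with all constants equal to one, and let $s^*(t)$ be its unique point of zero residual. On the live interval, $U^0$ is $2B$-Lipschitz in $t$. Therefore $s^*$ is $2B/\mu$-Lipschitz, and $\psi(t)=\bar V(t,s^*(t))$ is continuous.

By (5) and (G1), $\psi$ is constant in each of phases A and C. In phase B, $s^*$ is constant and $\psi$ moves linearly from $\bar\Gamma_I$ to $\bar\Gamma_{I'}\le\bar\Gamma_I$. So $\psi$ is nonincreasing along the oriented run. In the same direction, $\theta$ increases at rate at least $\tau/(6D)$.

*Step 3: locating the solutions.* Let $(t,s)$ have residual at most $\alpha$ for $\bar\Lambda$. The first component of $\bar\Lambda$ equals $-\tau$ at $t=0$ and is at least $\tau$ at $t_{\max}$. So $t$ is interior and $|\theta(t)-\bar V(t,s)|\le\alpha$. In particular, $\bar V(t,s)\ge1-2\tau$.

By (G1), $t$ is live, and fixing the gates at their values at $k$ gives a frozen field. Then (5) shows that $\bar U(t,s)=U^0(t,s)$. Hence $\|s-s^*(t)\|\le\alpha/\mu$, and $|\theta(t)-\psi(t)|$ is at most a polynomial multiple of $\alpha$. The slope bound and the Lipschitz bound from Step 2 now give part 1.

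For a single secret, (5) gives $V(t,s)=1$ in phases A and C. In phase B, we have $s^*=s_{I'}$ and $\alpha/\mu\le\rho$, so again $V(t,s)=1$. Thus $\Gamma_I(k)=1$ and $\theta(t)\ge1-\tau/4$. This places $t$ at least $3/8$ of the way through the last run. Therefore $\max I\ge(n-1)D+3D/8-1\ge J/4$. ∎

### D.3 Cost of One Digit

Draw the secret uniformly at random. A *probe* of digit $j$ is a pair $(g,z)\in[b]\times\Delta_b$. It *hits* if $g=c_j$. Otherwise it *misses* and returns $\nabla\phi_j(z)$. Put $q_0=\lfloor b/8\rfloor$.

**Lemma 4.** *Every adaptive strategy hits within $q_0$ probes with probability at most $3/8$.*

*Proof.* Fix the strategy's randomness and drop the index $j$. Define $\phi^0$ by removing the constraint $q_c=0$ from (4), and $\phi^{(i)}$ by replacing it with $q_i=0$. Call $i$ *active* at $z$ if $a_iz_i>\max_la_lz_l-\eta$.

The maximizer for $\phi^0$ has the form $q_i=(a_iz_i-\lambda)_+/\eta$ with every $q_i\le1$, so it is supported on active indices. Hence $\nabla\phi^{(i)}(z)=\nabla\phi^0(z)$ whenever $i$ is inactive.

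Consider a reference execution of $q_0$ probes in which every probe is declared a miss and answered by $\nabla\phi^0$. It is independent of $c$. Unless $c$ is guessed or active in it, the true execution is identical and has no hit.

At most $q_0$ indices are guessed, and at most $q_0$ are ever the unique maximizer of $a_lz_l$. Suppose any other index $i$ first becomes active at a given probe $z$. Then

$$0\le\max_{l\ne i}a_lz_l-a_iz_i<\eta,\qquad z_i\ge\frac{1/b-\eta}2\ge\frac1{4b}.$$

The same probe occurs at the same position in the execution answered by $\nabla\phi^{(i)}$, which does not depend on $a_i$. So $a_i$ must fall in an interval of length at most $4b\eta=1/b$ determined by the other weights. Summing over indices and positions, the expected number of such indices is at most $q_0$.

The probability that $c$ is guessed or active is therefore at most $3q_0/b\le3/8$. ∎

### D.4 Cost of the Whole Sequence

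Let $J'=\lceil J/4\rceil$. Consider an algorithm that makes $q\le J'q_0/16$ queries to $\Lambda$, with its output counted as the last query. We simulate its oracle while exposing a prefix $(c_j,a_j)_{j\le r}$, starting from $r=0$. A query $(t,k,z)$ in a step $I\subseteq I'$ is handled as follows.

1. If $I\ne\emptyset$ and $\min I>r+1$, answer as though both gates vanish.
2. Otherwise, while $r<\max I'$, probe digit $r+1$ with $z$. As the guess, use the only value that would make that digit's gate term positive, or any value if there is none. A hit exposes $(c_{r+1},a_{r+1})$ and increases $r$. A miss ends the loop.

In case 2 the exact answer can be computed. This is clear if all of $I'$ is exposed. A miss inside $I$ shows that both gates vanish. A miss at the appended digit shows that $\Gamma_{I'}=0$ and supplies the gradient needed for $T$.

In case 1, the window $I$ contains a full block, and none of its digits has been probed. By (G1), the answer is wrong with probability at most $b^{-D}$. The simulation thus errs with probability at most $qb^{-D}$, which is below $1/10$ for large $b$ because $N\le b^\ell$.

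Suppose the simulation is correct and the output has residual at most $\tau/4$. By part 2 of Lemma 3, the first $J'$ digits have been exposed. Each query causes at most one miss, so at least $15/16$ of these digits were hit within $q_0$ probes.

The simulation learns about a digit only by probing it, so Lemma 4 applies to each digit. By Markov's inequality, the last event has probability at most $(3/8)/(15/16)=2/5$. The algorithm therefore succeeds with probability less than $1/2$ on a random secret, and hence on some fixed secret. It follows that $\Omega(Jb)=\Omega(Nb^2\ell)$ queries are necessary.

### D.5 The Bilevel Instance

Take $\mathcal X=\mathcal Y=[0,t_{\max}]\times\mathcal K$ and $\mathcal V=\{0\}$, all in $\mathbb R^{3b+1}$. Let $f=\frac12\|x-\xi\|^2$ and $g=\frac12\|y-\zeta\|^2$. For each secret, let $\mathcal D(x)$ be the point mass at $x$, and $\mathcal C(y)$ the point mass at $y-\Lambda(y)$. Let $\mathfrak E$ consist of all finite mixtures of these environments. Then

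$$G_E(w)=\big(x-y+\bar\Lambda(y),\ y-x,\ 0\big),$$

and Assumptions 1–2 hold with polynomial $L$ and $R$.

If $w$ is $\alpha$-stable, then $\|y-x\|\le\alpha$. So $x$ has residual at most $(2+\operatorname{Lip}\bar\Lambda)\alpha$ for $\bar\Lambda$. There are at most $N$ runs, so Lemma 3 gives part 1 of the theorem when $C$ is large enough. For a single secret, a deployment reveals only $\Lambda(y)$, so Section D.4 gives part 2. ∎

## E. Uniqueness with a Margin (Proof of Proposition 1)

Write a constant environment as $(P,Q)$, where $P$ collects the LL distributions and $Q$ the UL distributions. Let $\hat w=A(P,Q)$ and $\hat w'=A(P',Q')$. We claim that $\hat w=\hat w'$ whenever, for all $i$,

$$W_1(P_i,P_i')\le(\varepsilon_{i,d}+\tau)\|\hat x-\hat x'\|,\qquad W_1(Q_i,Q_i')\le(\varepsilon_{i,c}+\tau)\|\hat y-\hat y'\|.\tag{6}$$

To see this, put $\mathcal D_i(x)=(1-s(x))P_i+s(x)P_i'$. Here $s(x)\in[0,1]$ is the relative position of the projection of $x$ onto the segment $[\hat x,\hat x']$, with $s=0$ if the segment is a point. Define $\mathcal C_i$ in the same way. This environment lies in $\mathfrak E(\boldsymbol\varepsilon+\tau\mathbf 1)$ and has both $\hat w$ and $\hat w'$ as FBPS points, which proves the claim.

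Now let $w,w'$ be $\alpha$-stable in one environment of $\mathfrak E(\boldsymbol\varepsilon)$, and let them induce $(P,Q)$ and $(P',Q')$. Put

$$\Delta_x=\|x-x'\|,\quad\Delta_y=\|y-y'\|,\quad q=1+\varepsilon/\tau,\quad\lambda=\kappa L_z\varepsilon,\quad e_0=2\kappa\alpha.$$

We will use that $\Delta>qe$ implies both $\Delta-e>0$ and $\varepsilon'\Delta\le(\varepsilon'+\tau)(\Delta-e)$ for all $0\le\varepsilon'\le\varepsilon$.

Assumption 3 gives $\|w-\hat w\|+\|w'-\hat w'\|\le e_0$. If both $\Delta_x$ and $\Delta_y$ exceeded $qe_0$, then (6) would hold with $\hat w\ne\hat w'$. So we may suppose $\Delta_y\le qe_0$, the other case being symmetric.

Replacing $Q'$ by $Q$ raises the residual of $w'$ by at most $L_z\varepsilon qe_0$. Hence

$$\|w-A(P,Q)\|+\|w'-A(P',Q)\|\le e_1:=(1+\lambda q)e_0.$$

For this pair, the UL inequalities in (6) are trivial. The claim therefore forces $\Delta_x\le qe_1$.

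Finally, the residual of $w'$ under $(P,Q)$ is at most $\alpha+2L_z\varepsilon qe_1$. Applying Assumption 3 to both $w$ and $w'$ gives

$$\|w-w'\|\le e_0+2\lambda qe_1\le4\kappa(1+\lambda q)^2\alpha.\qquad∎$$

## F. Convergence of FBi-Bet (Proof of Theorem 3)

**Proof roadmap.** Rule (2) prevents the total weight from growing. A candidate near the true solution has an expected gain that bounds the error of each deployed model. Comparing these two facts bounds the sum of the errors.

*Existence of the query.* The closed convex set defining $\phi_c(u)$ lies in the ball of radius $2LR$ and is $2L$-Lipschitz in $u$ in Hausdorff distance. The optimality condition for its point of least norm gives

$$\langle\phi_c(u),\phi_c(u')-\phi_c(u)\rangle\ge-4L^2R\|u-u'\|.$$

Adding the symmetric inequality gives $\|\phi_c(u)-\phi_c(u')\|^2\le8L^2R\|u-u'\|$. Thus $\Psi=\sum_c\pi_t(c)\psi_c$ is continuous. By Brouwer's theorem, $u\mapsto\operatorname{proj}_{\mathcal B}(u-\Psi(u))$ has a fixed point, which solves (2).

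*Total weight.* Weights stay positive because $\eta\|\widehat F_t\|\le1/4$. Taking $u=u_t-\widehat F_t/L$ in (2) shows that their sum never increases. Every weight is therefore at most $e^H$.

*Gain of a good candidate.* Let $E$ be the true environment, and let $c$ be a net point within $R/r$ of a zero of $F_E$. Then $E\in\mathfrak E_c$, and $\|\Pi c-w_s\|\le K\alpha$. Put $m_t=\langle\psi_c(u_t),F_E(u_t)\rangle$ and $n_t=\|\phi_c(u_t)\|$. The least-norm property gives

$$m_t\ge\frac{n_t^2}{\max\{\alpha,n_t\}}\ge0,\qquad\text{so}\qquad\max\{\alpha,n_t\}\le\alpha+m_t.$$

For every $\alpha'>\max\{\alpha,n_t\}$, some environment in $\mathfrak E_c$ makes both $\Pi c$ and $\Pi u_t$ $\alpha'$-stable. By $K$-uniqueness,

$$\|\Pi u_t-w_s\|\le K(2\alpha+m_t).\tag{7}$$

*Summing the gains.* Let $s_t=\eta\langle\psi_c(u_t),\widehat F_t\rangle$, and write $\mathbb E_t$ for expectation given the past. Then $|s_t|\le1/4$, $\mathbb E_ts_t=\eta m_t$, and $\mathbb E_ts_t^2\le\eta m_t/4+\eta^2\sigma^2$. Since $(1+s)^{-1}\le1-s+2s^2$ for $s\ge-1/2$,

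$$\mathbb E_t(1+s_t)^{-1}\le\exp\big(-\eta m_t/2+2\eta^2\sigma^2\big).$$

Put $Y=\frac\eta2\sum_tm_t$. Iterating the last inequality gives

$$\mathbb E\big[e^Y/\pi_{r+1}(c)\big]\le e^{2\eta^2\sigma^2r}\le e^{2H}.$$

As $\pi_{r+1}(c)\le e^H$, we obtain $\mathbb Ee^Y\le e^{3H}$. Hence $\Pr(Y>3H+s)\le e^{-s}$, and so $\mathbb EY^2\le18H^2+4\le22H^2$. Averaging (7) over $t$ yields

$$\mathbb E\|\bar w_r-w_s\|^2\le8K^2\Big(\alpha^2+\frac{22H^2}{\eta^2r^2}\Big).$$

Substituting $\alpha=2LR/r$ and $\eta^{-2}\le64L^2R^2+\sigma^2r/H$ completes the proof. ∎

## G. Limitation and Future Work

Both algorithms optimize over the class $\mathfrak E$ and over exponentially large nets. They establish how many deployments and samples suffice, and are not practical replacements for FBi-SGD. A general polynomial-time version seems unlikely, since computing even a unique Nash equilibrium of a known game is hard under cryptographic assumptions (Ghosh et al., 2026).

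For nonconvex losses, the guarantee is first-order stability. Theorem 2 is a worst-case statement, and particular classes with many stable points can be easy. Proposition 1 does not cover the boundary of the uniqueness region. It remains open to close the factor $\log d$, to determine the optimal sample complexity when $N>1$, and to identify classes in which the counting query can be computed efficiently.
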